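# The Price of a Hidden State: ETH-Tight Bounds for Learning Affine Markov Chains from Steady-State Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2020) proposed fitting a parametric Continuous Time Markov Chain (CTMC) to the steady-state frequencies of some of its states, recorded over a range of loads, in order to predict the probability of the unrecorded states. We determine the worst-case running time of this task when the rates are bounded, affine in the unknown parameters, and affine in a scalar load. Suppose that $h\ge1$ states are hidden. Suppose also that, for all parameter values and training loads, the chain mixes in time $\tau$ and the hidden states carry at most half of the mass. For accuracies $\varepsilon\le(2h\tau)^{-C}$, where $C$ is a constant, fitting takes time

$$\exp\Theta\big(h\sqrt{\tau}\,\log^2(1/\varepsilon)\big),$$

up to a polynomial factor in the size of the model. The upper bound is unconditional and uses polynomially many samples. The lower bound assumes the Exponential Time Hypothesis (ETH), in its randomized form for randomized learners. It holds with noise-free data, and even for learners that only predict the hidden mass to constant error when the data determine it. With no hidden state the task takes polynomial time, so one hidden state changes its complexity even at constant mixing time.

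## 1 Introduction

*How much computation does it take to make up for one state that was never logged?*

A server may record its queue length only while the queue is short, although its operator cares about overflow. Gao et al. (2020) address this situation with a CTMC whose rates depend on a known load and on unknown parameters. Their method, $\infty$-SGD, fits the parameters to the observed steady-state frequencies using randomly stopped gradient estimates. Because different transitions share parameters, the fitted chain also predicts the unobserved states.

Their analysis concerns the bias and variance of the gradient estimate, which it controls through the spectral gap. It does not bound the time needed to find a good fit. One might hope for a polynomial bound when the rates are affine, the chain mixes quickly, and almost every state is observed. We show that ETH rules this out, and we find the best bound that does hold.

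**Remark 1** (Generalization and extrapolation). Gao et al. distinguish these two goals by the modeling assumptions they require. They also differ computationally. In our setting, a histogram learns the observed frequencies over the training loads in polynomial time. The superpolynomial cost appears when the same data must be converted into the probability of an unobserved state.

**Contributions.** We study affine models with a fixed number $r\ge1$ of load coordinates, under the mixing and light-load conditions of Definition 1. Write

$$L=\log_2(1/\varepsilon),\qquad E=h\,\tau^{r/2}L^{r+1}.$$

For $h\ge1$ and $L\ge C\log_2(2h\tau)$ we prove three results.

1. Polynomially many samples and $2^{O(E)}$ linear programs suffice to fit the model (Theorem 1).
2. Under ETH, time $2^{\Omega(E)}$ is necessary, even for prediction from exact data (Theorem 2). This holds whether $h$ and $\tau$ are constant or grow regularly with $L$, so each factor of $E$ is needed.
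3. Without any complexity assumption, the likelihood can have $2^{\Omega(E)}$ separated local minima that are not global (Theorem 3).

These are worst-case statements about affine models. Our hard instances are not the particular queues on which $\infty$-SGD was tested.

## 2 Preliminaries

Distributions are row vectors. We use the $\ell^1$ norm for vectors and the largest absolute row sum for matrices. Constants may depend on $r$. The state space $\mathbb S$ has $n$ states, split into an observed set $\mathbb S'$ and a hidden set $\mathbb H$ of size $h$.

**Affine transition rates.** Parameters range over $\Theta=[0,1]^d$, and training loads over $\mathcal X=[1,2]^r$.

**Definition 1** ($(h,\tau)$-model). Let $\tau\ge2$ be an integer. An $(h,\tau)$-model is a family

$$Q(x,\theta)=Q_0(\theta)+\sum_{a=1}^r x_aQ_a(\theta) \tag{1}$$

that is irreducible for all $\theta\in\Theta$ and all positive loads. Each $Q_a(\theta)$ is a transition rate matrix with exit rates at most 1, and its entries are affine in $\theta$ with rational coefficients. For all $x\in\mathcal X$ and $\theta\in\Theta$ we require:

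* *Mixing:* any two rows of $e^{\tau Q(x,\theta)}$ are within total variation distance $1/2$.
* *Light load:* the steady state $\pi(x,\theta)$ gives $\mathbb H$ mass at most $1/2$.

The *size* of a model is the bit length of its description. The M/M/$m$/$K$, M/M/Multiple/$K$ and Upper Triangular models of Gao et al. all have the form (1) with $r=1$, after confining the service rates to compact positive intervals and rescaling.

**Learning tasks.** Let $\rho(x,\theta)$ be $\pi(x,\theta)$ conditioned on $\mathbb S'$. The data come from an unknown $\theta^\star\in\Theta$.

*Training data:* an observation is a uniformly random load $x\in\mathcal X$ together with a state drawn from $\rho(x,\theta^\star)$. Observations are independent. For the lower bound, we give the learner exact values of $\rho(x,\theta^\star)$ at positive rational loads of its choice.

*Fitting:* given the model, $\tau$, and $\varepsilon=2^{-L}$ for an integer $L\ge1$, find an *$\varepsilon$-fit*, meaning a $\theta\in\Theta$ with

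$$\sup_{x\in\mathcal X}\|\rho(x,\theta)-\rho(x,\theta^\star)\|\le\varepsilon .$$

We call a $0$-fit *exact*.

*Prediction:* let $\ell(\theta)$ be the steady-state mass of $\mathbb H$ at the test load $(3,\dots,3)$. Estimate $\ell(\theta^\star)$ to within $1/100$, under the promise that every $\varepsilon$-fit $\theta$ satisfies $|\ell(\theta)-\ell(\theta^\star)|\le1/100$.

**The role of the promise.** The promise excludes instances that are hard for lack of information. Neither task asks the learner to recover $\theta^\star$, and a predictor need not produce a chain at all. Any fitting algorithm solves prediction, so we prove the upper bound for fitting and the lower bound for prediction.

**Complexity assumption.** ETH (Impagliazzo and Paturi 2001) asserts that, for some $c>0$, 3-SAT on $v$ variables has no deterministic algorithm running in time $O(2^{cv})$. Randomized ETH asserts the same for bounded-error algorithms.

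## 3 Related Work

*Learning from a steady state.* Kumar et al. (2015) and Maystre and Grossglauser (2015) treat special families in which each state carries one score. Bernstein and Sheldon (2016) estimate chains from aggregate counts. Gao et al. (2020) allow general parametric rates, varying loads and hidden states. They consider penalizing the balance equations, but set that approach aside because the steady state changes with the load. Our algorithm uses those equations, and its cost is the cost of guessing this dependence on the load. Pemmasani (2026) characterizes what the full law of the occupation times in a finite window determines. That law carries more information than the steady-state frequencies considered here.

*Hardness for parametric chains.* Deciding whether some parameter value meets a non-strict reachability threshold is complete for the existential theory of the reals (Junges et al. 2021). That problem constrains one probability and leaves the occupancies of arbitrarily many states free. It therefore does not settle the case of one hidden state and constant mixing time. We know of no earlier matching bounds in terms of $h$, $\tau$ and $\varepsilon$. ETH-tight quasi-polynomial bounds are known for other problems, such as finding a best approximate Nash equilibrium (Braverman, Ko and Weinstein 2015).

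*Techniques.* Enumerating a few nonconvex coordinates and solving a convex program for the rest follows Vavasis (1992). Our count of analytic curves is the argument of Kolmogorov and Tikhomirov (1959). Lemma 1 is a standard perturbation estimate; see Mitrophanov (2003). Encoding many discrete choices in one concave quadratic follows Pardalos and Vavasis (1991). We also use Bernstein polynomials as in Bernoulli factories (Keane and O'Brien 1994), the spectrum of the Bernstein–Durrmeyer operator (Derriennic 1981), and a self-reduction for promise problems (Even, Selman and Yacobi 1984). Our main construction makes one hidden state enforce order $(\sqrt\tau L)^r$ quadratic constraints at once, which matches the count in the upper bound.

## 4 The Cost of Learning with Unobserved States

If every state is observed, the balance equations $\pi Q(x,\theta)=0$ are linear in $\theta$. A hidden state contributes an unknown probability that multiplies unknown rates, and this probability differs from load to load. We first bound the number of bits needed to describe these unknowns. We then construct a model in which a constant fraction of that many bits act as Boolean variables.

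### 4.1 Upper Bound through Guessing the Hidden Curves

In a rapidly mixing chain, a vector that almost satisfies the balance equations is close to the steady state. Put $\Lambda=1+2r$, which bounds all exit rates on $\mathcal X$.

**Lemma 1.** *In an $(h,\tau)$-model, let $x\in\mathcal X$, $Q=Q(x,\theta)$ and $\pi=\pi(x,\theta)$. Every real vector $z$ whose entries sum to one satisfies*

$$\frac{\|zQ\|}{2\Lambda}\le\|z-\pi\|\le2\tau\|zQ\|.$$

See Supplementary Material B1 for the proof. Lemma 1 suggests that the steady state can change over load intervals of length $1/\tau$. The true scale is $1/\sqrt\tau$, because the chain remembers about $\tau$ arrivals, and these reveal their rate only to that precision.

**Lemma 2** (Hidden curves). *In every $(h,\tau)$-model, $\pi(\cdot,\theta)$ is $O(\sqrt\tau)$-Lipschitz on $\mathcal X$. For rational $\eta\in(0,1/2)$ there is an explicit family $\mathcal G$ of piecewise polynomial maps $\mathcal X\to\mathbb R^h$, with*

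$$\log|\mathcal G|=O\Big(h\tau^{r/2}\log^{r+1}\frac{h+1}{\eta}\Big),$$

*such that for every $\theta$ some $g\in\mathcal G$ satisfies $\sup_{x\in\mathcal X}\|g(x)-\pi_{\mathbb H}(x,\theta)\|\le\eta$.*

Supplementary Material B2 gives the proof. Once $g$ is fixed, the approximate balance equations define a polytope in $\theta$. Trying every $g$ gives the algorithm.

**Theorem 1** (Upper bound). *Fix $r\ge1$. For every $(h,\tau)$-model, an $\varepsilon$-fit can be found with probability at least $0.99$ from $n(\tau/\varepsilon)^{O(1)}$ observations, in time*

$$\mathrm{poly}(\mathrm{size},\tau,1/\varepsilon)\cdot\exp O\Big(h\tau^{r/2}\log^{r+1}\frac{(h+1)\tau}{\varepsilon}\Big). \tag{2}$$

*With exact values of $\rho(\cdot,\theta^\star)$, the algorithm is deterministic.*

This is proved in Supplementary Material B3. Neither the number of parameters nor the number of observed states appears in the exponent.

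### 4.2 Lower Bound via Multiplexing over Loads

Suppose a hidden state is entered at a rate proportional to a parameter $t$, and is left along some edge with probability proportional to $t$. The flow on that edge then contains $t^2$. Comparing it with a linear flow enforces one quadratic equation, and at accuracy $2^{-L}$ one such equation can hold order $L$ Boolean variables.

To reach $E$ variables, the same hidden state must square different parameters at different loads. We let the chain estimate the load by counting arrivals in $m$ trials. Taking $m$ of order $\tau L$ is compatible with mixing time $\tau$: the count is usually interrupted by a reset, but it finishes with probability $2^{-O(L)}$. The next lemma shows that a finished count can select among order $\sqrt{mL}\asymp\sqrt\tau L$ loads, with a signal of size $2^{-O(L)}$.

For $w\in\{0,\dots,m\}^r$, write

$$B_w(x)=\prod_{a=1}^r\binom m{w_a}p_a^{w_a}(1-p_a)^{m-w_a},\qquad p_a=\frac{x_a}{1+x_a}.$$

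**Lemma 3** (Load selectors). *Let $b,\tau$ be integers with $2\le\tau\le2^b$. Put $m=48\tau b$ and $k=(\lfloor\sqrt\tau\rfloor b+1)^r-1$. In time $2^{O(b)}$ one can compute rational loads $x^0,\dots,x^k\in\mathcal X$, a rational $\kappa\ge2^{-O(b)}$, and rationals $c_{wj}$ with $\sum_{j=1}^k|c_{wj}|\le1/10$ for every $w$, such that the functions $\varphi_j=\sum_wc_{wj}B_w$ satisfy*

$$\varphi_j(x^l)=\kappa\,\mathbf 1\{j=l\}\qquad(1\le j\le k,\ 0\le l\le k).$$

The proof appears in Supplementary Material B4. Supplementary Material A1 uses these selectors to build a model from a formula.

**Proposition 1** (Encoding a formula). *There are $C,c_1>0$, depending only on $r$, with the following property. Let $h\ge1$, $\tau\ge2$ and*

$$L\ge C\log_2(2h\tau). \tag{3}$$

*Let $F$ be a 3-CNF formula on at most $c_1E$ variables, one of which is marked. In time $2^{O(L)}$ one can construct an $(h,\tau)$-model of size at most $2^L$ and a reference curve $\rho^\circ$ such that:*

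*(a) Each satisfying assignment $\alpha$ gives a parameter $\theta_\alpha$ with $\rho(x,\theta_\alpha)=\rho^\circ(x)$ at all positive loads. If the marked variable is false then $\ell(\theta_\alpha)\le1/32$, and otherwise $\ell(\theta_\alpha)\ge1/9$.*

*(b) If $\sup_{x\in\mathcal X}\|\rho(x,\theta)-\rho^\circ(x)\|\le\varepsilon$, then $|\ell(\theta)-\ell(\theta_\alpha)|\le1/100$ for some satisfying assignment $\alpha$.*

*(c) At positive rational $x$, the value $\rho^\circ(x)$ is computable in time polynomial in $2^L$ and the bit length of $x$.*

See Supplementary Material B5. Part (c) lets a reduction supply the data without knowing a satisfying assignment.

Call integer functions $h(L)\ge1$ and $\tau(L)\ge2$ *regular* if they are computable in time $2^{O(L)}$, at most double from $L$ to $L+1$, and satisfy (3) for all large $L$. Constant functions are regular.

**Theorem 2** (Lower bound). *Fix $r\ge1$ and assume ETH. There is $c>0$ such that the following holds for all regular $h(L),\tau(L)$. No deterministic algorithm solves prediction on $(h(L),\tau(L))$-models of size at most $2^L$, with $\varepsilon=2^{-L}$, in time $2^{cE}$ for all large $L$. This holds even with exact access to $\rho(\cdot,\theta^\star)$. Under randomized ETH, it also holds for algorithms that succeed with probability $2/3$.*

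Supplementary Material B6 contains the proof. Under (3), the exponent in (2) is $O(E)$, so the two theorems match.

## 5 Results for Special Cases and for $\infty$-SGD

**A scalar load.** Take $r=1$, models of size at most $s=2^L$, and accuracy $\varepsilon=1/s$. Table 1 lists the optimal running times. In its last two rows the reduction takes polynomial time, so prediction is also NP-hard under Turing reductions.

| Hidden states | Mixing time | Optimal running time |
|---|---|---|
| $0$ | $s^{O(1)}$ | $s^{O(1)}$ |
| $1$ | $2$ | $s^{\Theta(\log s)}$ |
| $1$ | $\lceil s^{a}\rceil$ | $\exp\Theta(s^{a/2}\log^2s)$ |
| $\lceil s^{a}\rceil$ | $2$ | $\exp\Theta(s^{a}\log^2s)$ |

*Table 1: Lower bounds assume ETH, and $a>0$ is any sufficiently small rational constant.*

**Accurate gradients do not suffice.** Consider the hard instances with $r=h=1$ and $\tau=2$, uniformized at rate 3. At every training load and parameter value, each state moves to one fixed state with probability at least $1/6$. The spectral gap is therefore at least $1/6$, and the default stopping probability $0.1$ of Gao et al. meets the gap condition of their theorem. Nevertheless, under randomized ETH, neither $\infty$-SGD nor any other method finds an $\varepsilon$-fit on all these instances in polynomial time.

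**The loss landscape.** The exponent $E$ also has a geometric meaning that does not depend on ETH. For training loads $x^0,\dots,x^k$ and noise-free frequencies, the conditional negative log-likelihood equals, up to an additive constant,

$$\mathcal L(\theta)=\sum_{l=0}^k\mathrm{KL}\big(\rho(x^l,\theta^\star)\,\big\|\,\rho(x^l,\theta)\big).$$

**Theorem 3** (Number of basins). *Let $h\ge1$, $\tau\ge2$ and $L$ satisfy (3).*

*(a) In every $(h,\tau)$-model, the exact fits meet at most $2^{O(E)}$ connected components of the set of $\varepsilon$-fits. For some model and $\theta^\star$, they meet at least $2^{c_1E}$.*

*(b) For some $(h,\tau)$-model, $\theta^\star$ and training loads, $\mathcal L$ has at least $2^{c_1E}-1$ local minimizers on $\Theta$ that are not global. They lie in distinct components of one sublevel set.*

The proof is given in Supplementary Material B7.

## 6 Conclusions

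For the affine models of Definition 1, in the accuracy range (3), learning from partial steady-state observations has running-time exponent $\Theta(h\tau^{r/2}\log^{r+1}(1/\varepsilon))$ under ETH. Guessing the hidden probabilities as functions of the load is thus optimal in the worst case, up to the constant in the exponent. Better gradient estimators cannot remove this cost. Two questions remain open: the optimal exponent when $\varepsilon$ is constant while $h$ and $\tau$ grow, and the complexity of the Upper Triangular queue with many hidden levels.

---

# Supplementary Material

## A1: The Hard Model

Set $b=\lfloor L/C\rfloor$, where $C$ is a large integer fixed in B5. Condition (3) gives $h\tau\le2^b$. Take $m,k,\kappa,x^l,c_{wj}$ from Lemma 3, and put $G=2^b$ and $V=hkb$.

Since $k\ge(\sqrt\tau\,b/2)^r$ and $b\ge L/(2C)$, we have $V\ge c_1E$ for a constant $c_1>0$. Pad $F$ with unused variables so that it has $V$ variables. Split them into blocks of $b$ variables, indexed by $(i,l)\in[h]\times[k]$. Clauses have at most three literals and are not repeated.

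**Parameters.** All of the following range over $[0,1]$:

* a value $t_{il}$ for each block;
* weights $\lambda_{ile}$ for $0\le e<G$, one for each assignment of the block;
* a value $\beta$ for the marked variable;
* values $u_{ijl}$ for $0\le j\le k$, intended to equal $\beta t_{il}$ if $j=0$ and $t_{ij}t_{il}$ otherwise;
* one slack for each clause.

The *proxy* of a Boolean variable in block $(i,l)$ is the sum of $\lambda_{ile}$ over those $e$ whose binary expansion sets that variable to 1. The proxy of its negation is one minus this sum.

**Tests.** We use the following affine functions $\psi(\theta)$, called tests. For each block, take

$$\sum_e\lambda_{ile}-1,\qquad\sum_e\lambda_{ile}\frac eG-t_{il},\qquad\sum_e\lambda_{ile}\Big(\frac eG\Big)^2-u_{ill}.$$

For each clause, take the sum of the proxies of its literals, minus 1, minus twice its slack. Finally, take $\beta$ minus the proxy of the marked variable. There are $J=2^{O(b)}$ tests, and each satisfies $|\psi|\le6G$ on $\Theta$.

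**The counter.** There is a root state $o$. It jumps at rate $1/(4\tau)$ into a counter, which performs $m$ trials for each load coordinate in turn. A counter state records the number of completed trials and the vector of success counts. Only reachable states are included.

During a trial for coordinate $a$, success occurs at rate $x_a/2$, failure at rate $1/2$, and a reset to $o$ at rate $1/\tau$. The counter states reached after all $rm$ trials are the *leaves*, indexed by $w\in\{0,\dots,m\}^r$.

**Hidden states and probes.** The hidden states are $H_1,\dots,H_h$. There is also an observed state $M_{il}$ for each block and an observed state $T_\psi$ for each test. Call the root and the leaves *sources*. For the root and for each leaf $w$, define

$$f_{io}=\beta,\qquad\tilde f_{ilo}=u_{i0l},$$

$$f_{iw}=\frac12+\sum_{j=1}^kc_{wj}t_{ij},\qquad\tilde f_{ilw}=\frac{t_{il}}2+\sum_{j=1}^kc_{wj}u_{ijl}.$$

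Thus $\tilde f_{ilw}$ is the product $f_{iw}t_{il}$ with each quadratic monomial replaced by its $u$ parameter. The remaining transitions are as follows.

| Transition | Rate |
|---|---|
| source $w\to H_i$ | $f_{iw}/(4h)$ |
| $H_i\to M_{il}$ | $t_{il}/(2k)$ |
| source $w\to M_{il}$ | $(1-\tilde f_{ilw})/(8hk)$ |
| $o\to T_\psi$ | $\big(2+\psi/(6G)\big)/(12J)$ |

Every leaf, $H_i$, $M_{il}$ and $T_\psi$ also jumps to $o$, at the rate that makes its total exit rate equal to 1. All rates are affine in $\theta$, and the load appears only in the success transitions of the counter.

## B1: Proof of Lemma 1

The left inequality follows from $zQ=(z-\pi)Q$ and $\|Q\|\le2\Lambda$.

By the mixing condition, $e^{\tau Q}$ contracts real zero-sum vectors by a factor $1/2$. Write

$$z-\pi=-\int_0^\tau zQe^{sQ}\,ds+(z-\pi)e^{\tau Q}.$$

Taking norms gives $\|z-\pi\|\le\tau\|zQ\|+\frac12\|z-\pi\|$, which is the right inequality. ∎

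## B2: Proof of Lemma 2

**Complex loads.** Fix $\theta$ and $x\in\mathcal X$. For $\zeta\in\mathbb C^r$, put $A(\zeta)=e^{3\tau Q(x+\zeta,\theta)}$.

The matrices $P_a=I+Q_a(\theta)$ are stochastic. Run independent Poisson processes of rates $1,x_1,\dots,x_r$ for time $3\tau$, with counts $N_0,\dots,N_r$. Let $\Pi$ be the product of the matrices $P_a$ in the order of the events. Expanding the matrix exponential gives

$$A(\zeta)=\mathbb E[W\Pi],\qquad W=\prod_{a=1}^r(1+\zeta_a/x_a)^{N_a}e^{-3\tau\zeta_a}.$$

The Poisson generating function gives $\mathbb EW=1$ and $\mathbb E|W|^2=\exp\big(3\tau\sum_a|\zeta_a|^2/x_a\big)$. On the polydisc $|\zeta_a|\le R_0:=1/(8\sqrt{r\tau})$, it follows that

$$\|A(\zeta)-A(0)\|\le\mathbb E|W-1|\le(e^{3/64}-1)^{1/2}\le\tfrac14 .$$

The matrix $A(0)$ contracts real zero-sum vectors by $1/8$, hence complex ones by $1/4$. Therefore $A(\zeta)$ contracts complex zero-sum vectors by $1/2$. Its rows sum to one, so it preserves the zero-sum property.

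The first increment of the sequence $\pi(x,\theta)A(\zeta)^j$, $j\ge0$, has sum zero and norm at most $1/4$. The sequence therefore converges uniformly on the polydisc to a function of norm at most 2, holomorphic in the interior. When $x+\zeta\in\mathcal X$, the limit is $\pi(x+\zeta,\theta)$.

By Cauchy's estimate, the Taylor coefficient with multi-index $\mathbf j$ has norm at most $2R_0^{-|\mathbf j|}$. The case $|\mathbf j|=1$ gives the Lipschitz bound.

**Counting.** Divide $\mathcal X$ into $\lceil1/R_0\rceil^r=O(\tau^{r/2})$ equal cubes. Expand $\pi$ about the center of each cube, using coordinates in which that cube is $[-1,1]^r$. The coefficients now have norm at most $2^{1-|\mathbf j|}$.

Keeping only the terms with all $j_a<D$ causes an error of at most $r2^{r+1-D}$. This is at most $\eta/2$ for some $D=O(\log(1/\eta))$. If $h\ge1$, round the $hD^r$ coefficients of the hidden coordinates toward zero, to multiples of $\eta/(2hD^r)$. This adds an error of at most $\eta/2$.

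Let $\mathcal G$ consist of all choices of such coefficients in $[-2,2]$ on all cubes. There are $O(h\tau^{r/2}D^r)$ coefficients, each with $O(hD^r/\eta)$ possible values, which gives the stated bound. If $h=0$, then $\mathcal G$ has one element. ∎

## B3: Proof of Theorem 1

For nonzero vectors $y,y'$ we use the inequality

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|}. \tag{4}$$

**Estimating frequencies.** Put $\eta=\varepsilon/(50\Lambda\tau)$. By Lemma 2, we can divide $\mathcal X$ into $K=O((\sqrt\tau/\eta)^r)$ equal cells on which every $\pi(\cdot,\theta)$ stays within $\eta/8$ of its value at the center. By (4) and the light-load condition, $\rho(\cdot,\theta)$ stays within $\eta/2$ of its value at the center.

For a center $x$, let $y_x$ be the empirical distribution of the states observed in its cell. Take $N=\lceil C_2K^3n/\eta^2\rceil$ observations, with $C_2$ a large constant. By Chebyshev's inequality, every cell receives at least $N/(2K)$ of them, except with probability $4K^2/N$.

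Given these counts, the expected distance from $y_x$ to the cell average of $\rho(\cdot,\theta^\star)$ is at most $\sqrt{2Kn/N}$. Markov's inequality and a union bound then show that, with probability at least $0.99$,

$$\|y_x-\rho(x,\theta^\star)\|\le\eta\quad\text{for all centers }x. \tag{5}$$

With exact data, take $y_x=\rho(x,\theta^\star)$. Assume (5) from now on.

**The algorithm.** For $g\in\mathcal G$, put $s_x=1-\sum_ig_i(x)$ and $z_x=(s_xy_x,\ g(x))$. The entries of $z_x$ sum to one. Define

$$\Theta_g=\{\theta\in\Theta:\ \|z_xQ(x,\theta)\|\le6\Lambda\eta\text{ for all centers }x\}.$$

Finding a point of $\Theta_g$ is a linear program of polynomial size, after adding variables for the absolute values. Try every $g$ and return a point of any nonempty $\Theta_g$. By Lemma 2, the running time is (2).

**Some polytope is nonempty.** Choose $g$ within $\eta$ of $\pi_{\mathbb H}(\cdot,\theta^\star)$. Then $s_x$ is within $\eta$ of the true observed mass, so $\|z_x-\pi(x,\theta^\star)\|\le3\eta$. Lemma 1 gives $\theta^\star\in\Theta_g$.

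**Every feasible point fits.** Let $g$ be arbitrary and $\theta\in\Theta_g$. For $x'$ in the cell with center $x$, Lemma 1 gives

$$\|z_x-\pi(x',\theta)\|\le12\Lambda\tau\eta+\eta/8<1/4.$$

In particular $s_x>0$. Applying (4) to the observed coordinates yields $\|y_x-\rho(x',\theta)\|\le48\Lambda\tau\eta+\eta/2$. We also have $\|y_x-\rho(x',\theta^\star)\|\le3\eta/2$. These two bounds sum to at most $\varepsilon$. ∎

## B4: Proof of Lemma 3

**Bernstein coefficients.** Let $B_{m,i}(p)=\binom mip^i(1-p)^{m-i}$. We first show that a polynomial of degree at most $D\le m/2$, bounded by 1 in absolute value on $[0,1]$, has coefficients in this basis bounded in absolute value by

$$(D+1)^2e^{2D(D+1)/m}. \tag{6}$$

Consider the operator

$$\mathcal Df=\sum_{i=0}^mB_{m,i}\cdot(m+1)\int_0^1B_{m,i}f,$$

which is self-adjoint on $L^2[0,1]$. The beta integral gives

$$(m+1)\int_0^1B_{m,i}(p)\,p^j\,dp=\frac{(i+1)\cdots(i+j)}{(m+2)\cdots(m+j+1)}.$$

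By the factorial moments of the binomial distribution, $\mathcal D$ maps $p^j$, for $j\le m$, to a polynomial of degree $j$ with leading coefficient

$$\mu_j=\prod_{i=1}^j\frac{m+1-i}{m+1+i}.$$

By self-adjointness, the shifted Legendre polynomial $U_j$ therefore satisfies $\mathcal DU_j=\mu_jU_j$.

The Bernstein coefficients of $\mathcal DU_j$ are averages of $U_j$, and $|U_j|\le1$ on $[0,1]$. Hence the Bernstein coefficients of $U_j$ are bounded by $1/\mu_j$. For $j\le m/2$,

$$\frac1{\mu_j}=\prod_{i=1}^j\Big(1+\frac{2i}{m+1-i}\Big)\le e^{2j(j+1)/m}.$$

The $j$th Legendre coefficient of a function bounded by 1 is at most $2j+1$ in absolute value. Summing over $j\le D$ proves (6).

**A bounded interpolation polynomial.** Put $q=\lfloor\sqrt\tau\rfloor b$ and $R=6q$, and define

$$Y(y)=\Big(1-\frac{y^2}{R^2}\Big)^R\prod_{i=1}^R\Big(1-\frac{y^2}{i^2}\Big).$$

Then $Y(0)=1$, and $Y$ vanishes at the other integers in $[-R,R]$.

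For $|y|\le R<i$, Bernoulli's inequality gives $1-y^2/i^2\ge(1-y^2/R^2)^{R^2/i^2}$. Since $\sum_{i>R}R^2/i^2\le R$, the first factor of $Y$ is at most $\prod_{i>R}(1-y^2/i^2)$. Euler's product for the sine now gives

$$|Y(y)|\le\Big|\frac{\sin\pi y}{\pi y}\Big|\le1\qquad(|y|\le R).$$

**Selectors.** Let $x^0,\dots,x^k$ be the $(q+1)^r$ loads for which every $Rp_a$ is an integer in $[3q,4q]$. They lie in $\mathcal X$, because $p_a\in[1/2,2/3]$. Write $p^j$ for the vector $p$ at $x^j$. The function

$$\prod_{a=1}^rY(Rp_a-Rp_a^j)$$

equals 1 at $x^j$ and 0 at the other selected loads.

Each factor is bounded by 1 on $[0,1]$ and has degree $D=24q\le m/2$. Also $2D(D+1)/m\le4D^2/m\le48b$. By (6), the coefficients of the product in the basis $B_w$ are bounded by

$$\Gamma=\big((D+1)^23^{48b}\big)^r=2^{O(b)}.$$

They are rational and can be computed by a change of basis in time $2^{O(b)}$. Multiply them by $\kappa=1/(10k\Gamma)$ to obtain the $c_{wj}$. ∎

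## B5: Proof of Proposition 1

We use the model of A1.

**Rates and mixing.** At a leaf, $f_{iw}\in[0.4,0.6]$ and $\tilde f_{ilw}\in[-0.1,0.6]$. The rates from a leaf to the states $H_i$ and $M_{il}$ are therefore positive and sum to less than $1/2$. The rates from $H_i$ to the states $M_{il}$ sum to at most $1/2$. The root has exit rate at most $\frac18+\frac14+\frac18+\frac14$, and its rates to the states $T_\psi$ are positive.

It follows that all transition rates are nonnegative, every $Q_a$ has exit rates at most 1, and the chain is irreducible. Every state other than $o$ jumps to $o$ at rate at least $1/\tau$. Coupling two copies with a common reset clock shows that any two rows of $e^{\tau Q}$ are within total variation distance $e^{-1}<1/2$.

**The steady state.** Put $\nu=\pi/\pi_o$. Each state other than $o$ has $\nu$-mass equal to its inflow divided by its exit rate. On the counter, $\nu$ does not depend on $\theta$. At a leaf,

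$$\nu(w)=\sigma(x)B_w(x),\qquad\sigma(x)=\frac1{4\tau}\prod_{a=1}^r\Big(1+\frac2{\tau(1+x_a)}\Big)^{-m}.$$

We have $\sigma\le1/8$ at all positive loads, and $\sigma\ge\sigma_0:=e^{-48rb}/(4\tau)$ on $\mathcal X$. The other balance equations give

$$\nu(\mathbb H)=\frac\beta4+\frac\sigma{4h}\sum_{i=1}^h\Big(\frac12+\sum_{j=1}^k\varphi_jt_{ij}\Big), \tag{7}$$

$$8hk\,\nu(M_{il})=1+\sigma+(\beta t_{il}-u_{i0l})+\sigma\sum_{j=1}^k\varphi_j\,(t_{ij}t_{il}-u_{ijl}), \tag{8}$$

$$\nu(T_\psi)=\frac1{6J}+\frac{\psi}{72GJ}. \tag{9}$$

Here $\sum_j|\varphi_j|\le1/10$ at every positive load.

The counter receives flow $1/(4\tau)$, and each of its states leaves the counter at rate at least $1/\tau$. Its total $\nu$-mass is thus at most $1/4$. By (8) and (9), the states $M_{il}$ have total mass at most $1/3$, and the states $T_\psi$ at most $1/4$. Hence

$$1\le Z:=\nu(\mathbb S')\le2,\qquad\frac\beta4\le\nu(\mathbb H)\le\frac\beta4+\frac1{32}. \tag{10}$$

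The hidden probability is $\nu(\mathbb H)/(Z+\nu(\mathbb H))$, so the light-load condition holds.

The construction takes time $2^{O(b)}$, with an implied constant independent of $C$. Its size is therefore at most $2^L$ when $C$ is large.

**The reference curve and part (c).** Let $\nu^\circ$ agree with $\nu$ on the root and the counter, and put

$$\nu^\circ(M_{il})=\frac{1+\sigma}{8hk},\qquad\nu^\circ(T_\psi)=\frac1{6J}.$$

Let $\rho^\circ$ be its normalization. These are explicit rational expressions in $x$ that do not involve $\theta$, which proves (c).

**Part (a).** Given an assignment $\alpha$, let $e_{il}$ be the integer encoding block $(i,l)$. Put $t_{il}=e_{il}/G$ and $\lambda_{ile}=\mathbf 1\{e=e_{il}\}$. Let $\beta$ be the marked bit, and give each $u_{ijl}$ its intended value. A clause with $j\ge1$ true literals receives slack $(j-1)/2$, and an unsatisfied clause receives slack 0. This defines $\theta_\alpha$.

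If $\alpha$ satisfies $F$, all tests vanish, as do all the differences in (8). Thus $\rho(\cdot,\theta_\alpha)=\rho^\circ$. By (10), $\ell(\theta_\alpha)\le1/32$ when $\beta=0$, and $\ell(\theta_\alpha)\ge1/9$ when $\beta=1$.

**Part (b), step 1: the constraints almost hold.** We need only assume that $\|\rho-\rho^\circ\|\le\varepsilon$ at $x^0,\dots,x^k$. At these loads, every observed state $s\ne o$ satisfies

$$|\nu(s)-\nu^\circ(s)|=\frac{\big|(\rho_s-\rho^\circ_s)+\nu^\circ(s)(\rho^\circ_o-\rho_o)\big|}{\rho_o}\le2\varepsilon,$$

because $\rho_o=1/Z\ge1/2$ and $\nu^\circ(s)\le1$.

Equation (9) gives $|\psi|\le144GJ\varepsilon$ for every test. All selectors vanish at $x^0$, so (8) gives $|\beta t_{il}-u_{i0l}|\le16hk\varepsilon$. Evaluating (8) at $x^l$ then gives

$$|t_{il}^2-u_{ill}|\le\frac{32hk\varepsilon}{\sigma_0\kappa}.$$

Let $\delta$ be the largest of these three bounds. Then $\delta\le2^{O(b)}\varepsilon\le2^{O(b)-Cb}$, again with an implied constant independent of $C$. Fix $C$ large enough for the size bound above and for

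$$21G^2\delta\le10^{-3}.$$

**Step 2: rounding.** The three tests of a block and the bound on $t_{il}^2-u_{ill}$ imply

$$\sum_e\lambda_{ile}\Big(\frac eG-t_{il}\Big)^2\le(t_{il}^2+2\delta)-2t_{il}(t_{il}-\delta)+t_{il}^2(1+\delta)\le5\delta.$$

Choose a grid point $e_{il}/G$ nearest to $t_{il}$. Every other grid point is at distance at least $1/(2G)$ from $t_{il}$, so

$$\sum_{e\ne e_{il}}\lambda_{ile}\le20G^2\delta.$$

Let $\alpha$ be the assignment encoded by the integers $e_{il}$. The weights of each block sum to within $\delta$ of 1. Every proxy is therefore within $21G^2\delta\le10^{-3}$ of its Boolean value under $\alpha$. This step has not used the clause tests.

**Step 3: satisfaction and prediction.** If $\alpha$ violated a clause, the test of that clause would be at most $0.003-1<-\delta$, which is impossible. So $\alpha$ satisfies $F$. Also, $\beta$ is within $0.002$ of the marked bit.

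Compare $\theta$ with $\theta_\alpha$ at the test load. By (7), their values of $\nu(\mathbb H)$ differ by at most

$$0.0005+\frac1{320}<0.004.$$

By (8) and (9), their values of $Z$ differ by at most

$$\frac\delta8+\frac1{640}+\frac\delta{72G}<0.002.$$

For $Z\ge1$ and $y\ge0$, the function $y/(Z+y)$ is 1-Lipschitz in each argument. Hence $|\ell(\theta)-\ell(\theta_\alpha)|<1/100$. ∎

The same estimates hold at every positive test load. The difficulty comes from the hidden state and does not depend on how far the test load is from $\mathcal X$.

## B6: Proof of Theorem 2

Suppose prediction can be solved in time $2^{cE}$. Given a 3-CNF formula on $v$ variables, with $v$ large, choose the least $L$ such that $c_1E(L)\ge v$. Regularity gives $E(L)=O(E(L-1))$, so $E(L)=O(v)$, with a constant depending only on $r$. Since $L^2\le E$, we also have $L=O(\sqrt v)$.

Assign the variables one at a time, as follows.

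1. Mark the next variable and apply Proposition 1 to the current formula.
2. Run the predictor for at most $2^{cE}$ steps, answering its queries with $\rho^\circ$.
3. Set the variable to true if the output exceeds $1/15$, and to false otherwise. Add the corresponding unit clause.

At the end, accept if and only if the assignment satisfies the original formula.

An unsatisfiable formula is never accepted. We claim that a satisfiable formula remains satisfiable after each step. If both values of the marked variable extend to satisfying assignments, either choice is safe.

Otherwise, all satisfying assignments agree on the marked bit. Take $\theta^\star=\theta_{\alpha'}$ for any one of them. By Proposition 1(a), the supplied data are correct for $\theta^\star$.

To check the promise, let $\theta$ be an $\varepsilon$-fit. Its rounded assignment in B5 satisfies the formula, so it has the same marked bit as $\alpha'$. The comparison in step 3 of B5 uses only that bit and the fact that the assignment is satisfying. It therefore applies to $\theta$ and $\theta_{\alpha'}$, and gives $|\ell(\theta)-\ell(\theta^\star)|\le1/100$.

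The predictor must therefore answer correctly. Since

$$\frac1{32}+\frac1{100}<\frac1{15}<\frac19-\frac1{100},$$

we choose the forced value. This proves the claim.

Including the cost of answering queries, the total time is $2^{O(cE)+O(L)}=2^{O(cv)+O(\sqrt v)}$. For small enough $c$ this contradicts ETH. For a randomized predictor, repeat each call $O(\log v)$ times and take the majority decision. ∎

## B7: Proof of Theorem 3

**Part (a).** Construct the polytopes $\Theta_g$ of B3 from exact data. Any exact fit can play the role of $\theta^\star$ in that proof, so it belongs to some $\Theta_g$. Each $\Theta_g$ is convex and consists of $\varepsilon$-fits. The number of components that contain an exact fit is thus at most $|\mathcal G|=2^{O(E)}$.

For the lower bound, use the model of A1 with no clauses, and take any $\theta_\alpha$ as $\theta^\star$. All $2^V$ points $\theta_\alpha$ are exact fits. By step 2 of B5, every proxy stays within $10^{-3}$ of $\{0,1\}$ on the set of $\varepsilon$-fits. Proxies are continuous, so different assignments lie in different components.

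**Part (b).** Let $F$ consist of $V$ unit clauses that require every variable to be true. In the model of A1, multiply each clause test by

$$\omega=\frac{\varepsilon^2}{2(k+1)}.$$

The result is still an $(h,\tau)$-model. Let $\theta^\star$ correspond to the all-true assignment, so that $\rho(\cdot,\theta^\star)=\rho^\circ$, and train at $x^0,\dots,x^k$.

At any $\theta_\alpha$, the vectors $\nu$ and $\nu^\circ$ agree on the observed states except at the clause states $T_\psi$. There, $1-\omega/2\le\nu/\nu^\circ\le1$. Consequently $\rho^\circ/\rho\le(1-\omega/2)^{-1}$ entrywise, and

$$\mathcal L(\theta_\alpha)\le(k+1)\omega=\varepsilon^2/2.$$

By Pinsker's inequality, steps 1 and 2 of B5 apply throughout the sublevel set $\{\mathcal L\le\varepsilon^2/2\}$. Rounding the proxies splits this set into $2^V$ disjoint, nonempty, compact pieces.

Choose a minimizer of $\mathcal L$ on each piece. It is a local minimizer on $\Theta$, because every sufficiently close point either lies in the same piece or has loss above $\varepsilon^2/2$. On every piece except the all-true one, some clause test is nonzero, so $\mathcal L>0=\mathcal L(\theta^\star)$. This gives $2^V-1\ge2^{c_1E}-1$ local minimizers that are not global. ∎
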